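\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ss}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\st}{\text{subject to}}

\title{Gauge and perspective optimization without condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
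Gauge duality certifies optimality through a product of primal and dual
values. We show that for nonnegative data such a certificate can be computed
with a number of matrix-vector products that depends only on the accuracy
and, logarithmically, on the dimensions. For every pair of absolute norms and
every nonnegative $m\times n$ matrix, a deterministic primal-dual method
solves the gauge pair to relative accuracy $\eps$ with
$O(\eps^{-1}\log^6(mn/\eps))$ products. The bound contains no operator norm,
no radius, and no modulus of convexity or smoothness. The method also applies
to the perspective pair with an arbitrary monotone convex regularizer and
misfit, up to a relative perturbation of each observation. In that setting we
prove that its rate is optimal among deterministic methods, up to logarithms.
If either the monotonicity of the regularizer or the perturbation is removed,
such methods need a number of products that grows as a power of the dimension.
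\end{abstract}

\section{Introduction}

The cost of a first-order method is normally expressed through condition
numbers: the norm of a linear map, the size of a solution, and the modulus of
a distance-generating function. Gauge duality suggests that these quantities
are sometimes avoidable, because it compares primal and dual values by their
product, which is unaffected by scaling. The theory originates with
Freund~\cite{freund} and was developed by Friedlander, Mac\^edo, and
Pong~\cite{fmp}. Aravkin, Burke, Drusvyatskiy, Friedlander, and
MacPhee~\cite{source} derived it from a perturbation argument and extended it
to nonnegative convex functions under the name \emph{perspective duality}.
They ended by asking for primal-dual algorithms suited to these dual pairs,
for their convergence theory, and for the classes of problems on which they
are effective. We answer these questions for monotone problems with
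nonnegative data. For this class, every condition number can be eliminated.

Let the matrix $A\in\R^{m\times n}$ and the vector $b\in\R^m$ be entrywise
nonnegative. The gauge pair with nonnegative unknowns is
\begin{alignat}{3}
 &\minimize_{x\ge0}\quad&&\kappa(x)
 &&\quad\st\quad\rho(b-Ax)\le\sigma,\tag{G$_p$}\label{Gp}\\
 &\minimize_{y}\quad&&\kappa^\circ\big((A^Ty)_+\big)
 &&\quad\st\quad\ip by-\sigma\rho^\circ(y)\ge1.\tag{G$_d$}\label{Gd}
\end{alignat}
Here $\kappa$ and $\rho$ are \emph{absolute} norms, meaning that they depend
only on the absolute values of the coordinates. All $p$-norms, sorted and
overlapping-group norms, and nested mixed norms of any depth are absolute.
Nonnegative data arise in tomography, deconvolution, spectral unmixing, and
resource allocation. Suppose that \eqref{Gp} is feasible, with optimal value
$\nu_p>0$. We compute a point $x\ge0$ and a dual feasible point $y$ with
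\begin{equation}\label{eq:goal}
 \rho(b-Ax)\le\sigma+\eps\rho(b)
 \qquad\text{and}\qquad
 \kappa(x)\cdot\kappa^\circ\big((A^Ty)_+\big)\le1 .
\end{equation}
By weak duality, the second inequality certifies that $\kappa(x)\le\nu_p$.
The computation uses $O(\eps^{-1}\log^6(mn/\eps))$ products with $A$ and
$A^T$, and as many proximal steps, which do not involve $A$. The implied
constant is the same for all $A$, $b$, $\sigma$, $\kappa$, and $\rho$
(Theorem~\ref{thm:gauge}).

Homogeneity is not essential. For nonnegative convex functions $f$ and $g$,
the perspective pair of~\cite{source} is
\begin{alignat}{3}
 &\minimize_{x}\quad&&f(x)
 &&\quad\st\quad g(b-Ax)\le\sigma,\tag{N$_p$}\label{Np}\\
 &\minimize_{y,\alpha,\mu}\quad&&f^\sharp(A^Ty,\alpha)
 &&\quad\st\quad\ip by-\sigma g^\sharp(y,\mu)\ge1-(\alpha+\mu).
 \tag{N$_d$}\label{Nd}
\end{alignat}
Suppose that $f$ and $g$ are monotone in the sense of
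Section~\ref{sec:monotone}, and fix a target $\tau$ for the objective. After
$O(\eps^{-1}\log^5(mn/\eps))$ products, we obtain one of two outputs. The
first is a point that meets the target and becomes feasible once each $b_i$
is changed by at most $\eps b_i$. The second is a feasible point of
\eqref{Nd} that proves the target unattainable
(Theorem~\ref{thm:perspective}).

Two lines of earlier work are relevant. Mirror-prox~\cite{nemirovski} and the
method of Chambolle and Pock~\cite{cp}, which is used in the experiments
of~\cite{source}, converge at the rate $1/\eps$ for general convex functions.
Their bounds are proportional to a norm of $A$ and to the sizes of the primal
and dual solutions. For norms such as $\ell_\infty$ they also contain a power
of the dimension. Sherman's area convexity~\cite{sherman,jt} removes that
power for the $\ell_\infty$ geometry, and Boob, Sawlani, and Wang~\cite{bsw}
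adapt it to mixed packing and covering. In both cases the dependence on the
size of $A$, called the \emph{width}, remains.

The second line begins with Luby and Nisan~\cite{ln}, who showed that
positive linear programs can be solved independently of the width. For pure
packing and covering, the rate $1/\eps$ was reached first by randomized
coordinate methods~\cite{azo,wrm}. The result closest to ours is due to
Diakonikolas and Kornowski~\cite{dk}, who solve these linear programs with
$O(\eps^{-1}\log n\log(mn/\eps))$ products and prove a nearly matching lower
bound. For mixed packing and covering~\cite{young}, the best published
width-independent count of parallel iterations that we know of is
$\eps^{-3}$, up to logarithms~\cite{mrwz}. There are also results for
particular nonlinear objectives, such as power functions~\cite{dfo} and least
squares~\cite{dlps}. These analyses use the formula of the objective. Ours
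uses only convexity and monotonicity, and it retains both the accelerated
rate and the independence of the width.

\subsection{Approach}

Section~\ref{sec:method} develops a variant of the Chambolle--Pock iteration
with weighted entropy distances. The weights on each side come from applying
the matrix to the \emph{running maximum} of the iterates on the other side.
Weights that depend on the opposite variable appear in~\cite{sherman,bsw},
and growing diagonal weights are familiar from AdaGrad~\cite{adagrad}.

The difficulty is to pay for the growth of the weights, since the running
maximum of $T$ vectors in a unit ball may have norm $T$. We add a linear
penalty, or \emph{toll}, whenever a coordinate sets a new record. This device
is adapted from the pathwise proof of Doob's maximal
inequality~\cite{doob}. The primal tolls pay for the dual weights. What
remains is a single term that involves the running maximum of the dual
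iterates, and we cancel it by subtracting a multiple of that maximum from the
averaged dual point. Monotonicity forces the iterates to rise slowly, so the
difference is still essentially nonnegative. No norm of a running maximum is
ever estimated, which is why the geometry of $\kappa$ and $\rho$ does not
enter the bound.

Section~\ref{sec:pairs} removes a remaining logarithmic dependence on the
data and proves the two main theorems. Section~\ref{sec:lower} derives three
lower bounds from one construction. Examples are given in
Section~\ref{sec:examples}.

\section{Notation and assumptions}\label{sec:notation}

We use the terminology of Rockafellar~\cite{rock}. The indicator and support
functions of a set $\Ks$ are $\delta_\Ks$ and $\delta^*_\Ks$. Inequalities,
products, quotients, maxima, logarithms, and exponentials of vectors are
taken coordinatewise. We write $r_\pm=\max\{\pm r,0\}$, and $\one$ and $e_j$
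denote the all-ones vector and the $j$th unit vector. Throughout,
$\eps\in(0,1/2)$, and all constants implied by $O(\cdot)$ are absolute.

\subsection{Monotone functions and their polars}\label{sec:monotone}

An extended-valued function $\psi$ on a box or an orthant is
\emph{nondecreasing} if $u'\le u$ implies $\psi(u')\le\psi(u)$. A function
$g$ on $\R^m$ is \emph{orthant-monotone} if $g(r')\le g(r)$ whenever
$-r_-\le r'\le r_+$. Absolute norms are orthant-monotone, and so are
separable convex functions that are minimized at the origin. A \emph{corner}
is a nonempty closed convex set $\Ks\subseteq\R^n_+$ such that
$0\le x'\le x\in\Ks$ implies $x'\in\Ks$.

The perspective-polar transform of a nonnegative closed convex function $f$
is~\cite[Section 4.1]{source}
\begin{equation}\label{eq:sharp}
 f^\sharp(v,\alpha)=\inf\{\lambda>0\mid\ip vx+\alpha\le\lambda f(x)\ \
 \forall x\}.
\end{equation}
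It is nonnegative and positively homogeneous. If $f$ is a gauge, then
$f^\sharp(v,\alpha)$ equals the polar $f^\circ(v)$ for $\alpha\le0$, and
equals $+\infty$ for $\alpha>0$. Weak duality states that the product of the
primal and dual objective values at feasible points is at least one, for both
of the pairs above~\cite{source}.

\subsection{Entropic proximal steps}

Fix an integer $\Lambda\ge4$, and set $\eta=e^{-\Lambda}$ and
$D(s,t)=s\log(s/t)-s+t$. For $s,t\in[\eta,1]$, $v>0$, and $|d|\le v$,
\begin{subequations}\label{eq:scalar}
\begin{gather}
 D(s,t)\le\Lambda s+t,\qquad D(s,\eta)\le\Lambda s,\label{eq:s1}\\
 (s-t)^2\le2\max\{s,t\}\,D(s,t),\label{eq:s2}\\
 t\le2s+8D(s,t),\label{eq:s3}\\
 d(s-t)\le vD(s,t)+td^2/v.\label{eq:s4}
\end{gather}
\end{subequations}
These inequalities are verified in Appendix~\ref{app:scalar}. We apply $D$ to
vectors coordinatewise. Given a proper closed convex function $\psi$ on
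$[\eta,1]^N$, a center $u^0$ in this box, weights $W>0$, and a vector $a$,
define
\[
 \prox_\psi(u^0,W,a)=\argmin_{u\in[\eta,1]^N}
 \big\{\psi(u)+\ip au+\ip W{D(u,u^0)}\big\}.
\]

\begin{lemma}[One step]\label{lem:step}
Let $u^+=\prox_\psi(u^0,W,a)$. For every $u\in\dom\psi$,
\begin{equation}\label{eq:three}
 \psi(u^+)-\psi(u)+\ip a{u^+-u}\le\ip W{D(u,u^0)-D(u,u^+)-D(u^+,u^0)}.
\end{equation}
If $\psi$ is nondecreasing, then also
\begin{equation}\label{eq:slow}
 u^+\le\max\{\eta\one,\ u^0e^{-a/W}\}.
\end{equation}
\end{lemma}

\begin{proof}
Optimality gives $\psi(u^+)-\psi(u)\le\ip{a+W\log(u^+/u^0)}{u-u^+}$. This is
\eqref{eq:three}, because
$(u-u^+)\log(u^+/u^0)=D(u,u^0)-D(u,u^+)-D(u^+,u^0)$. The function
$s\mapsto a_js+W_jD(s,u^0_j)$ is strictly increasing for
$s\ge u^0_je^{-a_j/W_j}$. If \eqref{eq:slow} failed in coordinate $j$, then
lowering $u^+_j$ to the stated bound would decrease this function without
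increasing $\psi$.
\end{proof}

\subsection{Assumptions on access to the data}

The matrix is available only through products with it and its transpose, and
we count these products. The functions and sets that define a problem are
known. As is usual for proximal methods, we assume that subproblems which do
not involve the matrix are solved exactly. Each iteration below consists of
four products, two proximal steps, and $O(m+n)$ further operations.

\section{A primal-dual method for monotone problems}\label{sec:method}

\subsection{General framework}

It is convenient to separate the rows in which a shortfall is penalized
(\emph{covering} rows) from those in which an excess is penalized
(\emph{packing} rows). Let $C\in\R^{k\times n}$, $P\in\R^{l\times n}$, and
$b\in\R^k$ be nonnegative, and let $\Gamma$ be the sum of all their entries.
Let $M$ be the matrix obtained by stacking $C$ on $P$. Let $\varphi$ on
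$[0,1]^n$ and $h$ on $[0,1]^{k+l}$ be closed, convex, nondecreasing, and
finite at the origin. For $w=(y,z)\in\R^k\times\R^l$, define
\[
 L(x,w)=\varphi(x)+\ip{r(x)}w-h(w),\qquad r(x)=(b-Cx,\ Px).
\]

\begin{theorem}[Gap estimate]\label{thm:gap}
Let $\theta\in(0,1)$ and $T=\lceil1792\Lambda^5/\theta\rceil$. The method of
Section~\ref{sec:iteration} uses $4T+O(1)$ products with $M$ and $M^T$, and
returns $\hat x\in\dom\varphi$ and $\hat w\in\dom h$ such that
\begin{equation}\label{eq:gap}
 L(\hat x,w)-\theta\ip by\le L(x,\hat w)+8e^{-\Lambda}\Gamma
\end{equation}
for all $x\in\dom\varphi$ and all $w=(y,z)\in\dom h$.
\end{theorem}

The left side of \eqref{eq:gap} is the saddle function for the data
$(1-\theta)b$. Thus the entire error of order $1/T$ is a relative
perturbation of $b$, and the matrix appears only in an exponentially small
term.

We make two reductions. First, if column $j$ of $C$ is zero, then $L$ is
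nondecreasing in $x_j$, and we fix $x_j=0$. If a coordinate $r_i$ then
vanishes identically, $L$ is nonincreasing in $w_i$, and we fix $w_i=0$. Two
products detect these coordinates, and \eqref{eq:gap} for the remaining
variables implies \eqref{eq:gap} for the original ones.

Second, we transport $\varphi$ and $h$ to boxes with sides $[\eta,1]$ by the
map $t\mapsto\eta+(1-\eta)t$, keeping $r$ unchanged. No coordinate moves by
more than $\eta$. Hence each value of $L$ changes by at most $2\eta\Gamma$,
and $\theta\ip by$ changes by at most $\eta\Gamma$. For the rest of this
section all variables lie in $[\eta,1]$, and it suffices to prove
\eqref{eq:gap} with $3\eta\Gamma$ as its last term.

\subsection{The iteration}\label{sec:iteration}

Set
\[
 c_1=32\Lambda,\qquad c_2=4\Lambda^2c_1=128\Lambda^3,\qquad
 c_3=2\Lambda c_2=256\Lambda^4,
\]
so that $T\ge7c_3\Lambda/\theta$. Start from $x_{-1}=x_0=\eta\one$ and
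$w_{-1}=w_0=\eta\one$, and write $w_t=(y_t,z_t)$. The running maxima, the
weights, and the tolls are
\begin{align*}
 X_t&=\max_{s\le t}x_s,& Y_t&=\max_{s\le t}y_s,\\
 U_t&=c_2C^TY_t,& V_t&=c_1MX_{t-1}+3c_3(b,0),\\
 p_t&=U_t-U_{t-1}+\frac{U_{t-1}}\Lambda\log\frac{X_{t-1}}{X_{t-2}},&
 q_t&=\Big(2c_3\,b\log\frac{Y_{t-1}}{Y_{t-2}},\ 0\Big).
\end{align*}
The weights are positive by the first reduction, and nondecreasing in $t$.
The tolls are nonnegative. For $t=1,\dots,T$, compute
\begin{subequations}\label{eq:iteration}
\begin{align}
 w_t&=\prox_h\big(w_{t-1},\,V_t,\;
      -r(2x_{t-1}-x_{t-2})-\Lambda(V_t-V_{t-1})+2q_t\big),\label{eq:wstep}\\
 x_t&=\prox_\varphi\big(x_{t-1},\,U_t,\;P^Tz_t-C^Ty_t+2p_t\big).
      \label{eq:xstep}
\end{align}
\end{subequations}
The new products in iteration $t$ are $Mx_{t-1}$, $MX_{t-1}$,
$M^T(-y_t,z_t)$, and $M^T(Y_t,0)$. Let $\bar x$ and
$\bar w=(\bar y,\bar z)$ be the averages over $t=1,\dots,T$. The output is
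\begin{equation}\label{eq:output}
 \hat x=\bar x,\qquad\hat w=(\hat y,\bar z),\qquad
 \hat y=\max\{\eta\one,\ \bar y-(c_3/T)Y_T\}.
\end{equation}

The following lemma describes the effect of growing weights and of tolls on
either half of the iteration. Sums in this section run over $t=1,\dots,T$.

\begin{lemma}[Steps with tolls]\label{lem:regret}
Suppose that $0<W_0\le\dots\le W_T$ and $0\le\pi_t\le W_t/16$. Let
$u_0=\eta\one$ and $u_t=\prox_\psi(u_{t-1},W_t,a_t+2\pi_t)$. Then for every
$u\in\dom\psi$,
\begin{align*}
 \sum\big[\psi(u_t)-\psi(u)+\ip{a_t}{u_t-u}\big]
 \le{}&\Big\langle\Lambda W_T+2\sum\pi_t,\,u\Big\rangle
   +\sum\ip{W_t-W_{t-1}-\pi_t}{u_{t-1}}\\
 &-\tfrac12\sum\ip{W_t}{D(u_t,u_{t-1})}-\ip{W_T}{D(u,u_T)}.
\end{align*}
\end{lemma}

\begin{proof}
Add the inequalities \eqref{eq:three}. By summation by parts and
\eqref{eq:s1},
\begin{align*}
 &\sum\ip{W_t}{D(u,u_{t-1})-D(u,u_t)}+\ip{W_T}{D(u,u_T)}\\
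 &\qquad=\ip{W_0}{D(u,u_0)}+\sum\ip{W_t-W_{t-1}}{D(u,u_{t-1})}\\
 &\qquad\le\Lambda\ip{W_T}u+\sum\ip{W_t-W_{t-1}}{u_{t-1}}.
\end{align*}
Move the terms $2\ip{\pi_t}{u_t-u}$ to the right side. By \eqref{eq:s3} and
$8\pi_t\le W_t/2$,
\[
 -2\ip{\pi_t}{u_t}\le-\ip{\pi_t}{u_{t-1}}+\tfrac12\ip{W_t}{D(u_t,u_{t-1})},
\]
which gives the result.
\end{proof}

\subsection{Growth of the iterates}

A running maximum increases only when it equals the current iterate. Since
$1-1/s\le\log s$, it follows that
\begin{equation}\label{eq:record}
 X_t-X_{t-1}\le x_t\log(X_t/X_{t-1}),\qquad
 Y_t-Y_{t-1}\le y_t\log(Y_t/Y_{t-1}).
\end{equation}
The next lemma contains the consequences of monotonicity that we need. Part
(c) allows the primal weights to ignore the packing multipliers. Part (d)
justifies the subtraction in \eqref{eq:output}.

\begin{lemma}[Slow growth]\label{lem:growth}
The following statements hold for $t=1,\dots,T$.
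\begin{enumerate}[\rm(a)]
\item $x_t\le e^{1/c_2}x_{t-1}$, and hence $X_t\le e^{1/c_2}X_{t-1}$.
\item $w_t\le e^{3/c_1}w_{t-1}$, and hence $Y_t\le e^{3/c_1}Y_{t-1}$.
\item If $x_{t,j}>x_{t-1,j}$, then $(M^Tw_t)_j\le(2/c_2)U_{t,j}$. If
 $x_{t,j}\ne x_{t-1,j}$, then $(M^Tw_t)_j\le2\Lambda U_{t,j}$.
\item $T\bar y\ge c_3(Y_T-3\eta\one)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a). By \eqref{eq:slow} and $p_t\ge0$,
\begin{equation}\label{eq:xgrowth}
 \log\frac{x_{t,j}}{x_{t-1,j}}\le\frac{(C^Ty_t-P^Tz_t)_j}{U_{t,j}}
 \qquad\text{whenever }x_{t,j}>\eta.
\end{equation}
The right side is at most $1/c_2$, because $C^Ty_t\le U_t/c_2$. If
$x_{t,j}=\eta$, there is nothing to prove.

Part (b). By part (a) and \eqref{eq:record},
\[
 \Lambda(V_t-V_{t-1})=\Lambda c_1M(X_{t-1}-X_{t-2})
 \le(\Lambda c_1/c_2)Mx_{t-1}\le Mx_{t-1}.
\]
The negative of the linear term in \eqref{eq:wstep} is therefore at most
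\begin{equation}\label{eq:wgrowth}
 \big(b+Cx_{t-2}-Cx_{t-1},\ \ 3Px_{t-1}\big),
\end{equation}
which is at most $3V_t/c_1$. Now apply \eqref{eq:slow}.

Part (c). If $x_{t,j}>\eta$, then \eqref{eq:xgrowth} gives
\[
 (M^Tw_t)_j=2(C^Ty_t)_j+(P^Tz_t-C^Ty_t)_j
 \le\Big(\frac2{c_2}+\log\frac{x_{t-1,j}}{x_{t,j}}\Big)U_{t,j}.
\]
This proves the first claim. It also shows that
$(M^Tw_t)_j\le(\Lambda+1)U_{t,j}$ whenever $x_{t,j}>\eta$. The remaining case
of the second claim is $x_{t,j}=\eta<x_{t-1,j}$, in which $t\ge2$. The same
bound at time $t-1$, together with part (b), then gives
$(M^Tw_t)_j\le e^{3/c_1}(\Lambda+1)U_{t-1,j}\le2\Lambda U_{t,j}$.

Part (d). Fix a covering row, suppress its index, and write $a_i=Cx_i\ge0$. If
$i\ge1$ and $y_i>\eta$, then \eqref{eq:slow}, \eqref{eq:wgrowth}, and
$V_i\le V_{i+1}$ imply
\[
 \log\frac{y_i}{y_{i-1}}\le\frac1{3c_3}+\frac{a_{i-2}}{V_i}
 -\frac{a_{i-1}}{V_{i+1}}.
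\]
Let $0\le s\le t$. If $y_i>\eta$ for all $s<i\le t$, we add these
inequalities and use $a_{s-1}/V_{s+1}\le1/c_1$ to obtain
\[
 y_t\le y_s\exp\Big(\frac{t-s}{3c_3}+\frac1{c_1}\Big).
\]
Otherwise the same bound follows by starting from the last $i\le t$ with
$y_i=\eta$, because $\eta\le y_s$. In particular, $y_t\le3y_s$ when
$t-s\le3c_3$. Now choose $t\in\{0,\dots,T\}$ with $y_t=Y_T$. If $t<3c_3$,
then $Y_T\le3y_0=3\eta$ and the claim is trivial. If $t\ge3c_3$, then each of
the $3c_3$ terms $y_s$ with $t-3c_3<s\le t$ is at least $Y_T/3$, so
$T\bar y\ge c_3Y_T$.
\end{proof}

\subsection{Proof of the gap estimate}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Because $c_1\ge128$, parts (a) and (b) of Lemma~\ref{lem:growth} give
\[
 p_t\le\Big(\frac3{c_1}+\frac1{\Lambda c_2}\Big)U_t\le\frac{U_t}{16},
 \qquad q_t\le\frac{2V_t}{c_1}\le\frac{V_t}{16}.
\]
Lemma~\ref{lem:regret} therefore applies to both halves of
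\eqref{eq:iteration}. The logarithms in each toll telescope to at most
$\Lambda$, so
\begin{equation}\label{eq:tolls}
 \sum p_t\le2U_T,\qquad\sum q_t\le2c_3\Lambda\,(b,0).
\end{equation}

\emph{The primal steps.} We have $(\Lambda+4)U_T\le2\Lambda U_T=c_3C^TY_T$.
Lemma~\ref{lem:regret}, applied to \eqref{eq:xstep}, yields
\begin{equation}\label{eq:primal}
 \sum\big[L(x_t,w_t)-L(x,w_t)\big]\le c_3\ip{Y_T}{Cx}-S_1-S_2,
\end{equation}
where
\[
 S_1=\frac1\Lambda\sum\Big\langle U_{t-1}\log\frac{X_{t-1}}{X_{t-2}},\,
 x_{t-1}\Big\rangle,\qquad
 S_2=\frac12\sum\ip{U_t}{D(x_t,x_{t-1})}.
\]

\emph{The dual steps.} Put $d_t=r(x_t)-r(x_{t-1})$, so that $d_0=0$ and
$r(2x_{t-1}-x_{t-2})=r(x_t)-d_t+d_{t-1}$. With the convention $w_{T+1}=w$,
\[
 \sum\ip{d_t-d_{t-1}}{w-w_t}=\sum\ip{d_t}{w_{t+1}-w_t}.
\]
Apply Lemma~\ref{lem:regret} to \eqref{eq:wstep}. The terms
$\Lambda(V_t-V_{t-1})$ in that step reduce $\Lambda\ip{V_T}w$ to
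$\Lambda\ip{V_0}w$. Using also $V_t\le V_{t+1}$, we obtain
\begin{equation}\label{eq:dual}
 \sum\big[L(x_t,w)-L(x_t,w_t)\big]
 \le\Big\langle\Lambda V_0+2\sum q_t,\,w\Big\rangle
 -\sum\ip{q_t}{w_{t-1}}+E_1+E_2,
\end{equation}
where
\begin{align*}
 E_1&=\sum\ip{V_t-V_{t-1}}{w_{t-1}+\Lambda w_t},\\
 E_2&=\sum\big[\ip{d_t}{w_{t+1}-w_t}-\tfrac12\ip{V_t}{D(w_{t+1},w_t)}\big].
\end{align*}

\emph{The inequality $E_1\le S_1$.} Lemma~\ref{lem:growth}(b) gives
$w_{t-1}+\Lambda w_t\le2\Lambda w_{t-1}$. If $X_{t-1,j}>X_{t-2,j}$, then
$x_{t-1,j}>x_{t-2,j}$. Hence the first claim of Lemma~\ref{lem:growth}(c) and
\eqref{eq:record} imply
\[
 E_1\le2\Lambda c_1\sum\ip{M^Tw_{t-1}}{X_{t-1}-X_{t-2}}
 \le\frac{4\Lambda c_1}{c_2}\sum
 \Big\langle U_{t-1},\,x_{t-1}\log\frac{X_{t-1}}{X_{t-2}}\Big\rangle=S_1.
\]

\emph{The inequality $E_2\le S_2$.} We have
$|d_t|\le M|x_t-x_{t-1}|\le MX_t$, and Lemma~\ref{lem:growth}(a) gives
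$MX_t\le2V_t/c_1$. Thus \eqref{eq:s4} applies coordinatewise with $v=V_t/2$.
By the Cauchy--Schwarz inequality and \eqref{eq:s2},
\[
 d_t^2\le(MX_t)\cdot M\frac{(x_t-x_{t-1})^2}{X_t}
 \le\frac{4V_t}{c_1}\,MD(x_t,x_{t-1}).
\]
Consequently,
\[
 E_2\le\sum\ip{w_t}{2d_t^2/V_t}
 \le\frac8{c_1}\sum\ip{M^Tw_t}{D(x_t,x_{t-1})}.
\]
Only coordinates with $x_{t,j}\ne x_{t-1,j}$ contribute to the last sum. The
second claim of Lemma~\ref{lem:growth}(c), with $16\Lambda/c_1=1/2$, now
gives $E_2\le S_2$.

\emph{The remaining terms.} By \eqref{eq:record} and $Y_T\le2Y_{T-1}$,
\[
 \sum\ip{q_t}{w_{t-1}}\ge2c_3\ip b{Y_{T-1}-\eta\one}
 \ge c_3\ip b{Y_T}-2c_3\eta\ip b\one .
\]
By \eqref{eq:tolls} and the definition of $V_0$,
\[
 \Big\langle\Lambda V_0+2\sum q_t,\,w\Big\rangle
 \le7c_3\Lambda\ip by+\Lambda c_1\eta\ip{M\one}\one .
\]
Adding \eqref{eq:primal} and \eqref{eq:dual}, we conclude that
\[
 \sum\big[L(x_t,w)-L(x,w_t)\big]
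 \le7c_3\Lambda\ip by-c_3\ip{Y_T}{b-Cx}+2c_3\eta\Gamma.
\]
Divide by $T$, and use the convexity of $\varphi$ and $h$. With
$y'=\bar y-(c_3/T)Y_T$, the result is
\[
 L(\bar x,w)-\theta\ip by
 \le\varphi(x)+\ip{y'}{b-Cx}+\ip{\bar z}{Px}-h(\bar w)+\eta\Gamma.
\]
Lemma~\ref{lem:growth}(d) and $T\ge3c_3$ give $y'\ge-\eta\one$. Hence
$0\le\hat y-y'\le2\eta\one$, and
$\ip{y'}{b-Cx}\le\ip{\hat y}{b-Cx}+2\eta\Gamma$. Finally, $\hat w\le\bar w$
implies $h(\hat w)\le h(\bar w)<\infty$. The right side of the last display
is therefore at most $L(x,\hat w)+3\eta\Gamma$, as required.
\end{proof}

\section{Solving the perspective and gauge pairs}\label{sec:pairs}

To make the last term of \eqref{eq:gap} small, $\Lambda$ must exceed
$\log\Gamma$. We now show that rescaling, together with the removal of rows
that are cheap to cover, eliminates this dependence on the data.

\subsection{A computable theorem of the alternative}

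\begin{theorem}[Monotone alternative]\label{thm:alt}
Let $C$, $P$, and $b$ be nonnegative, with $m=k+l$ rows in total. Let
$\Ks\subset\R^n_+$ be a compact corner, and let
$\Qs\subseteq\R^k_+\times\R^l_+$ be a corner that contains a point $(0,s)$
with $s>0$. With $O(\eps^{-1}\log^5(mn/\eps))$ products, a deterministic
method computes one of the following:
\begin{enumerate}[\rm(a)]
\item a point $x\in\Ks$ with $\big(((1-\eps)b-Cx)_+,\ Px\big)\in\Qs$;
\item a pair $(y,z)\ge0$ with
 $\min_{x\in\Ks}\{\ip y{b-Cx}+\ip z{Px}\}>\delta^*_\Qs(y,z)$.
\end{enumerate}
In case {\rm(b)}, no $x\in\Ks$ satisfies $((b-Cx)_+,Px)\in\Qs$.
\end{theorem}

\begin{proof}
The last assertion is immediate. Set $\theta=\eps/4$.

\emph{Normalization.} To \emph{drop} a row is to set its multiplier to zero
and to intersect $\Qs$ with the corresponding coordinate hyperplane. Because
$\Qs$ is a corner, a pair that satisfies (b) after rows are dropped also
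satisfies (b) for the original data.

Delete the variables that vanish on $\Ks$, and drop the covering rows with
$b_i=0$. Drop each packing row $i$ for which $\Qs$ contains the ray spanned
by $(0,e_i)$; this is a recession direction of $\Qs$, so the row does not
affect (a). Scale the remaining rows so that $b=\one$ and
$\max\{t\mid(0,te_i)\in\Qs\}=1$ for each packing row. Then
\begin{equation}\label{eq:Qnormal}
 (0,s)\in\Qs\ \text{ if }s\ge0\text{ and }\|s\|_1\le1,
 \qquad s\le\one\ \text{ if }(u,s)\in\Qs.
\end{equation}
Scale each variable so that
\begin{equation}\label{eq:Knormal}
 \max\{t\mid te_j\in\Ks\}\ge1\qquad\text{and}\qquad\|Pe_j\|_1\le1,
\end{equation}
with equality in at least one of the two. The point $x^0=\one/n$ then lies in
$\Ks$, and $\|Px^0\|_1\le1$. Finally, drop every covering row with
$(Cx^0)_i\ge1/\theta$. These operations need two products. The remaining
entries of $C$ sum to at most $mn/\theta$, and those of $P$ to at most $n$.

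Let $R=2m^2/\theta$. Apply Theorem~\ref{thm:gap} in the variable $x/R$, with
$\varphi$ the indicator of $x\in\Ks\cap[0,R]^n$ and $h=\delta^*_\Qs$. Since
$\Gamma\le m+R(mn/\theta+n)$, a choice of $\Lambda=O(\log(mn/\eps))$ ensures
that $8e^{-\Lambda}\Gamma\le\theta/2$. Define
\[
 \ell(x)=\ip{r(x)}{\hat w}-\delta^*_\Qs(\hat w),\qquad
 \omega=\min\{\ell(x)\mid x\in\Ks\cap[0,R]^n\}.
\]
One more product determines the affine function $\ell$, and hence $\omega$.

\emph{The case $\omega\le\theta/2$.} Put
$v=((1-\theta)\one-C\hat x,\ P\hat x)$. By the minimax theorem and
\eqref{eq:gap},
\[
 \inf_{v'\in\Qs}\|(v-v')_+\|_1
 =\max_{0\le w\le\one}\{\ip vw-\delta^*_\Qs(w)\}\le\theta.
\]
The infimum may be restricted to $v'\le v_+$, so it is attained at some
$(u,s)\in\Qs$. Return $x=(1-2\theta)\hat x+\theta x^0\in\Ks$. The rows that
were dropped because $(Cx^0)_i\ge1/\theta$ satisfy $(Cx)_i\ge1$. For the
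retained covering rows,
\[
 Cx\ge(1-2\theta)\big((1-2\theta)\one-u\big)\ge(1-\eps)\one-(1-2\theta)u.
\]
Set $s'=(P\hat x-s)_+/\theta$, so that $\|s'\|_1\le1$. Then
\[
 \big(((1-\eps)\one-Cx)_+,\ Px\big)
 \le(1-2\theta)(u,s)+\theta(0,s')+\theta(0,Px^0).
\]
The right side lies in $\Qs$ by \eqref{eq:Qnormal}, which proves (a).

\emph{The case $\omega>\theta/2$.} We claim that
\begin{equation}\label{eq:extend}
 \ell(x)+(m/R)\|Px\|_1\ge\omega\qquad\text{for all }x\in\Ks.
\end{equation}
This is clear if $\|x\|_\infty\le R$. Otherwise, let $x_j>R$ be the largest
coordinate. The first inequality in \eqref{eq:Knormal} is strict for this
$j$, so $\|Pe_j\|_1=1$ and $\|Px\|_1\ge x_j$. With $\lambda=R/x_j$, we have
\[
 \omega\le\ell(\lambda x)=(1-\lambda)\ell(0)+\lambda\ell(x)
 \le m+\lambda\ell(x).
\]
Thus $\ell(x)\ge\omega-mx_j/R$, and \eqref{eq:extend} follows. Return
$(y,z)=\hat w+(0,(m/R)\one)$. By \eqref{eq:Qnormal},
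$\delta^*_\Qs(y,z)\le\delta^*_\Qs(\hat w)+m^2/R$. Since
$m^2/R=\theta/2<\omega$, inequality \eqref{eq:extend} implies (b).
\end{proof}

\begin{corollary}[Covering over an arbitrary convex set]\label{cor:cover}
If there are no packing rows, then Theorem~\ref{thm:alt} holds for every
nonempty compact convex set $\Ks\subset\R^n_+$.
\end{corollary}

\begin{proof}
Apply the theorem to the corner $(\Ks-\R^n_+)\cap\R^n_+$. In case (a),
replace $x$ by a point of $\Ks$ that dominates it. Case (b) passes to the
subset $\Ks$.
\end{proof}

\subsection{The perspective pair}

\begin{theorem}[Perspective optimization]\label{thm:perspective}
Let $A\ge0$ and $b\ge0$, and let $f$ and $g$ be nonnegative closed convex
functions. Suppose that $\dom f\subseteq\R^n_+$, and that $f$ is
nondecreasing on $\R^n_+$ and has bounded sublevel sets. Suppose that $g$ is
orthant-monotone and finite near the origin. Let $\tau>f(0)$ and
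$\sigma>g(0)$. With $O(\eps^{-1}\log^5(mn/\eps))$ products with $A$ and
$A^T$, a deterministic method computes one of the following:
\begin{enumerate}[\rm(a)]
\item points $x$ and $\tilde b$ with $f(x)\le\tau$,
 $g(\tilde b-Ax)\le\sigma$, and $(1-\eps)b\le\tilde b\le b$;
\item a feasible triple $(y,\alpha,\mu)$ of \eqref{Nd} with
 $\tau f^\sharp(A^Ty,\alpha)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\Ks=\{x\mid f(x)\le\tau\}$ and $\Ss=\{v\mid g(v)\le\sigma\}$, and define
\[
 \Qs=\{(u,s)\ge0\mid\text{the box }[-(s-b)_+,\,u]\text{ lies in }\Ss\}.
\]
A convex combination of boxes is the box whose endpoints are the same
combination of their endpoints. Hence
$\{(u,u')\ge0\mid[-u',u]\subseteq\Ss\}$ is a corner. So is $\Qs$, because
$(s-b)_+$ is convex and nondecreasing in $s$. Since $\Ss$ is a neighborhood
of the origin, $\Qs$ contains a point $(0,s)$ with $s>0$. Apply
Theorem~\ref{thm:alt} with $C=P=A$.

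If it returns $x$, let $\tilde b$ be the projection of $Ax$ onto the box
$[(1-\eps)b,\,b]$. Then
$-(Ax-b)_+\le\tilde b-Ax\le((1-\eps)b-Ax)_+$, so $\tilde b-Ax\in\Ss$ and (a)
holds.

Suppose instead that it returns $(y',z)$, and set $y=y'-z$. For $v\in\Ss$,
orthant-monotonicity gives $(v_+,\,b+v_-)\in\Qs$, and hence
$\delta^*_\Qs(y',z)\ge\ip yv+\ip zb$. Therefore
\begin{equation}\label{eq:separate}
 \ip by>\delta^*_\Ks(A^Ty)+\delta^*_\Ss(y).
\end{equation}
Both support functions are nonnegative, so both are finite. The origin is a
Slater point for the constraint $f\le\tau$. Thus there is a multiplier
$\lambda\ge0$ with
\[
 \ip{A^Ty}x-\lambda(f(x)-\tau)\le\delta^*_\Ks(A^Ty)
 \qquad\text{for all }x\in\dom f.
\]
For $\alpha=\lambda\tau-\delta^*_\Ks(A^Ty)$, formula \eqref{eq:sharp} gives
$f^\sharp(A^Ty,\alpha)\le\lambda$. Hence
$\tau f^\sharp(A^Ty,\alpha)-\alpha\le\delta^*_\Ks(A^Ty)$. In the same way we
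find $\mu$ with $\sigma g^\sharp(y,\mu)-\mu\le\delta^*_\Ss(y)$. Substitution
in \eqref{eq:separate} yields
\[
 \ip by-\sigma g^\sharp(y,\mu)+\alpha+\mu>\tau f^\sharp(A^Ty,\alpha)\ge0.
\]
Dividing $(y,\alpha,\mu)$ by the left side gives (b).
\end{proof}

\subsection{The gauge pair}

As in level-set methods~\cite{level}, we pass from a target to the optimal
value by a search over $\tau$. The value $\nu_p$ may be anywhere in
$(0,\infty)$, but only polynomially many targets need to be distinguished.

\begin{theorem}[Gauge optimization]\label{thm:gauge}
Let $\kappa$ and $\rho$ be absolute norms, let $A\ge0$, $b\ge0$, and
$0\le\sigma<\rho(b)$, and suppose that \eqref{Gp} is feasible. With
$O(\eps^{-1}\log^6(mn/\eps))$ products with $A$ and $A^T$, a deterministic
method computes a point $x\ge0$ and a feasible point $y$ of \eqref{Gd} that
satisfy \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Delete the zero columns of $A$. Positive diagonal scalings preserve the class
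of absolute norms. We may therefore assume that $\rho(e_i)=1$ for all $i$,
that $\rho(b)=1$, and that every column of $A$ sums to one. Then
$\|\cdot\|_\infty\le\rho\le\|\cdot\|_1$, and
\begin{equation}\label{eq:l1}
 \rho(Ax)\le\|Ax\|_1=\|x\|_1\le m\rho(Ax)\qquad\text{for }x\ge0.
\end{equation}
Set $\theta=\eps/5$. For a target $\tau>0$, apply
Theorem~\ref{thm:perspective} with accuracy $\theta$,
$f=\kappa+\delta_{\R^n_+}$, $g=\rho$, and $\sigma+\theta$ in place of
$\sigma$. There are two possible outcomes.
\begin{itemize}
\item The \emph{primal outcome} is a point $x\ge0$ with $\kappa(x)\le\tau$
 and $\rho(b-Ax)\le\sigma+2\theta$. In particular, $\rho(Ax)\le3$ and
 $\|x\|_1\le3m$.
\item The \emph{dual outcome}, obtained by scaling \eqref{eq:separate}, is a
 feasible point $y$ of \eqref{Gd} with $\tau\kappa^\circ((A^Ty)_+)<1$.
\end{itemize}
We assign the dual outcome to $\tau=0$, taking for $y$ a subgradient of
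$\rho$ at $b$ divided by $1-\sigma$.

Define the intervals $I_j=[\theta\kappa(e_j)/n,\ 3m\kappa(e_j)]$. For each
$j$, form the geometric progression with ratio $1+\theta$ that starts at the
left endpoint of $I_j$ and stops on reaching or passing the right endpoint.
These progressions, together with $0$, form a grid of
$O(n\theta^{-1}\log(mn/\theta))$ targets. By \eqref{eq:l1}, every feasible
point of \eqref{Gp} has $\kappa(x)\le2m\max_j\kappa(e_j)$. Weak duality
therefore excludes the dual outcome at the largest target. Bisection, with
$O(\log(mn/\eps))$ tests, finds consecutive targets $\tau_1<\tau_2$ with a
dual outcome $y$ at $\tau_1$ and a primal outcome $x$ at $\tau_2$.

It remains to find $x'\ge0$ with $\kappa(x')\le\tau_1$ and
$\rho(Ax-Ax')\le3\theta$, for then $(x',y)$ satisfies \eqref{eq:goal}. If
some $I_j$ meets $(\tau_1,\tau_2)$, then $\tau_2\le(1+\theta)\tau_1$, and we
take $x'=(\tau_1/\tau_2)x$. Otherwise each $j$ satisfies either
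$3m\kappa(e_j)\le\tau_1$ or $\theta\kappa(e_j)/n\ge\tau_2$. Coordinates of
the second kind have $x_j\le\tau_2/\kappa(e_j)\le\theta/n$. Define $x'$ by
setting them to zero. Then $\rho(Ax-Ax')\le\theta$ by \eqref{eq:l1}, and
\[
 \kappa(x')\le\sum_jx'_j\kappa(e_j)\le\|x\|_1\,\frac{\tau_1}{3m}\le\tau_1.
 \qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section a deterministic method knows all of the problem except a
nonnegative matrix $G$. A \emph{query} submits a pair $(x,y)$ and receives
$(Gx,G^Ty)$, and all other computation is free. We build $G$ in response to
the queries, in the resisting-oracle style used for matrix games by Kornowski
and Shamir~\cite{ks}.

\subsection{A hidden path}

Fix an integer $d\ge2$, and set $B=144d^4$. The next lemma allows a large,
sparse change of the matrix to be concealed from earlier queries by a small
correction. Its proof is in Appendix~\ref{app:hide}.

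\begin{lemma}[Small corrections]\label{lem:hide}
Let $\mathcal V\subseteq\R^N$ be a subspace of dimension at most $d$. Among
any $B$ disjoint sets of coordinates there is a set $J$ with the following
property. For every $u$ supported on $J$ with $\|u\|_\infty\le1$, there is a
vector $u'$ with $\|u'\|_\infty\le d/B$ and $u-u'\perp\mathcal V$.
\end{lemma}

We call such a set \emph{hidden from} $\mathcal V$. Consider the directed
graph with a source $v_0$ in layer $0$, with $B$ vertices in each of the
layers $1,\dots,d$, and with all edges from each layer to the next. Its edge
set $E$ has $O(d^9)$ elements. A \emph{path} runs from $v_0$ to layer $d$ and
is identified with its incidence vector. A \emph{unit flow} is a convex
combination of paths.

\begin{lemma}[Hidden path]\label{lem:path}
Suppose that a deterministic method makes fewer than $d$ queries and outputs
a unit flow. Then there are a positive matrix $G\in\R^{B\times E}$ and a path
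$\xi^*$ such that the output $\xi$ of the method on $G$ satisfies
\[
 \tfrac12\one\le G\xi^*\le\tfrac32\one,\qquad
 \|G\xi\|_\infty\ge12,\qquad\min_i\,(G\xi)_i\le\tfrac32 .
\]
\end{lemma}

\begin{proof}
We may assume that there are exactly $d-1$ queries $(x_t,y_t)$. Let every
entry of $G_0$ equal $1/d$. For $t=1,\dots,d$, we choose a vertex $v_t$ in
layer $t$ and a matrix $G_t$ as follows.

If $t<d$, read query $t$, and choose $v_t$ so that its set of outgoing edges
is hidden from the span of $x_1,\dots,x_t$. If $t=d$, read the output $\xi$,
and choose a vertex $v_d$ that receives at most half of this flow. In both
cases, let $u_t$ be the indicator vector of the edges that leave $v_{t-1}$
and do not enter $v_t$. By the choice of $v_{t-1}$, there is $u_t'$ with
$\|u_t'\|_\infty\le d/B$ such that $u_t-u'_t$ is orthogonal to
$x_1,\dots,x_{t-1}$. (For $t=1$, take $u_1'=0$.) Lemma~\ref{lem:hide},
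applied to the $B$ singletons, gives a coordinate vector $a_t\in\R^B$ and a
vector $a'_t$ with $\|a'_t\|_\infty\le d/B$ such that $a_t-a'_t$ is
orthogonal to $y_1,\dots,y_{t-1}$. Set
\[
 G_t=G_{t-1}+24d\,(a_t-a'_t)(u_t-u'_t)^T,
\]
and, if $t<d$, answer query $t$ with $G_t$. No update changes an earlier
answer, so all answers agree with $G=G_d$.

Write $G=H+24d\sum_ta_tu_t^T$. Every entry of $H$ differs from $1/d$ by at
most $d\cdot24d\cdot3d/B=1/(2d)$. Hence $G>0$. Every unit flow has $1$-norm
$d$, so $H$ maps it into $[1/2,3/2]^B$. The path $\xi^*$ through
$v_0,\dots,v_d$ is orthogonal to every $u_t$, which proves the first claim.
Every other path uses an edge in the support of some $u_t$. By the choice of
$v_d$, it follows that $\sum_t\ip{u_t}\xi\ge1/2$. Some term is at least
$1/(2d)$, which proves the second claim. The third holds in any row that lies
outside the supports of $a_1,\dots,a_d$.
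\end{proof}

\subsection{Consequences for the dual pairs}

\begin{theorem}[Sharpness]\label{thm:lower}
For each $d\ge2$ there are problems with nonnegative data and $m+n=O(d^9)$ on
which every deterministic method needs at least $d$ queries, in the worst
case, for each of the following tasks.
\begin{enumerate}[\rm(a)]
\item {\rm(Rate)} Produce an output of Theorem~\ref{thm:perspective} for
 $\eps=1/(2d)$.
\item {\rm(Perturbation)} Under the hypotheses of
 Theorem~\ref{thm:perspective}, produce feasible points of \eqref{Np} and
 \eqref{Nd} whose objective values have product less than $8$. Here $f$ and
 $g$ are gauges, and the product of the optimal values is $1$.
\item {\rm(Monotonicity)} Produce $x$ with $f(x)<\infty$ and
 $\|\one-Ax\|_\infty\le3/4$, given that some $x^*$ has $f(x^*)\le1$ and
 $\|\one-Ax^*\|_\infty\le1/2$. Here $f$ is a closed gauge with
 $\dom f\subseteq\R^n_+$ that is not nondecreasing.
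\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b). Take $A=G^T$, $b=\one$, $\sigma=d-1$, and
\[
 f=\|\cdot\|_1+\delta_{\R^B_+},\qquad
 g(v)=\max\{\ip\xi{v_+}\mid\xi\text{ is a path}\}.
\]
For $G>0$, both problems are feasible and the primal is strictly feasible, so
the product of the optimal values is $1$~\cite[Section 3.3]{source}.

Let $(y,\alpha,\mu)$ be dual feasible with a finite objective value. Then
$\alpha,\mu\le0$, so $\ip\one y-\sigma g^\circ(y)\ge1$. Moreover $y\ge0$,
because $g$ vanishes on the nonpositive orthant. If $u$ is the indicator of a
set of edges that meets every path, then $g(\one-u)\le\sigma$, and therefore
\[
 \ip uy=\ip\one y-\ip{\one-u}y\ge\ip\one y-\sigma g^\circ(y)\ge1.
\]
By the max-flow min-cut theorem, $y$ dominates a unit flow $\xi$, which can
be found without queries. Apply Lemma~\ref{lem:path} to the method that
outputs this flow, or an arbitrary flow if no such triple is produced. On the
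resulting matrix, any feasible triple produced with fewer than $d$ queries
has objective value at least $\|Gy\|_\infty\ge\|G\xi\|_\infty\ge12$.

Now suppose that $x\ge0$, $g(\tilde b-Ax)\le\sigma$, and
$\tilde b\ge(1-\eps)\one$. Summing the residual along $\xi^*$ gives
\[
 1-\eps d\le\ip{G\xi^*}x\le\tfrac32\|x\|_1 .
\]
For $\eps=1/(2d)$ this gives $f(x)\ge1/3$. With $\tau=1/4$, the first output
of Theorem~\ref{thm:perspective} is therefore impossible, and the second
requires a dual value below $4$. This proves (a). For $\tilde b=b$, the same
inequality gives $f(x)\ge2/3$, which proves (b).

Part (c). Take $A=G$, and let $f$ be the gauge of the convex hull of the
origin and the paths. A valid output has the form $\lambda\xi$ for a unit
flow $\xi$ and some $\lambda>0$. Apply Lemma~\ref{lem:path}, and note that
$x^*=\xi^*$ meets the stated conditions. The smallest entry of $G\xi$ forces
$\lambda\ge1/6$. The largest then gives $\|\lambda G\xi\|_\infty\ge2$, so the
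output is not valid.
\end{proof}

In part (a), $\log(mn)=O(\log(1/\eps))$. Hence the bound of
Theorem~\ref{thm:perspective} is optimal up to logarithmic factors. In parts
(b) and (c) the accuracy is constant, and the number of queries is
$\Omega((m+n)^{1/9})$.

\section{Examples: regression, covering, and packing}\label{sec:examples}

\begin{example}[Norm misfits]
If $g=\rho$ is an absolute norm, then the set $\Qs$ in the proof of
Theorem~\ref{thm:perspective} has the support function
\[
 \delta^*_\Qs(y,z)=\sigma\rho^\circ(y+z)+\ip bz\qquad(y,z\ge0).
\]
Up to scaling, an iteration thus consists of an entropic proximal step for
$\rho^\circ$ and an entropic projection onto a $\kappa$-ball, each restricted
to a box. When $\rho$ is a weighted $\ell_\infty$-norm, this support function
is linear, and \eqref{eq:wstep} is a multiplicative update followed by
clipping. When $\kappa$ is the $1$-norm, \eqref{eq:xstep} has the same form,
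with one scalar multiplier to be determined.
\end{example}

\begin{example}[Robust and Poisson regression]
Sums of Huber, Vapnik, hinge, or quantile losses are orthant-monotone. For
$b>0$, so is the deviance of a Poisson model with mean $Ax$, which as a
function of the residual $v=b-Ax$ equals $\sum_i[-v_i-b_i\log(1-v_i/b_i)]$.
Theorem~\ref{thm:perspective} applies to each of these misfits, combined with
the elastic net or any other coercive nondecreasing convex regularizer. The
number of products is independent of the parameters of the loss and of the
range of the observations.
\end{example}

\begin{example}[Minimum-norm allocation]
For an absolute norm $\rho$ and $\tau>0$, take
$\Qs=\{0\}\times\{s\ge0\mid\rho(s)\le\tau\}$. Theorem~\ref{thm:alt} either
finds $x\in\Ks$ with $Cx\ge(1-\eps)b$ and $\rho(Px)\le\tau$, or proves that
the exact demands $b$ cannot be met within the load $\tau$. Mixed packing and
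covering linear programs correspond to $\rho=\|\cdot\|_\infty$ and a box
$\Ks$.
\end{example}

\begin{example}[Covering versus packing]
Plotkin, Shmoys, and Tardos~\cite{pst} study the systems $Cx\ge b$ and
$Px\le b$ over an arbitrary convex set. Their methods use linear optimization
over the set, and their iteration counts depend on the width. For nonnegative
matrices and a compact convex set in $\R^n_+$, Corollary~\ref{cor:cover}
solves the covering system in $O(\eps^{-1}\log^5(mn/\eps))$ iterations, using
entropic projections in place of linear optimization. Packing behaves
differently. By Lemma~\ref{lem:path}, a deterministic method needs
polynomially many products to approximate a packing problem over a flow
polytope within any factor less than $8$, whatever operations on the polytope
are allowed.
\end{example}

\section{Discussion}

For nonnegative data, monotonicity replaces all of the quantitative
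hypotheses that usually accompany a first-order method. The error of
iteration \eqref{eq:iteration} is a relative perturbation of the
observations, so its effect on the optimal value is a question of
sensitivity, of the kind studied in~\cite{source}. Theorem~\ref{thm:lower}
shows that such a perturbation cannot be avoided at this level of generality.

The results have several limitations. We count products and exact proximal
steps, and for a complicated gauge the latter may be expensive. The constants
and the powers of the logarithm have not been optimized, and we have not
tested the method numerically. The lower bounds concern deterministic
methods. They establish the optimal rate for the class in
Theorem~\ref{thm:perspective}, and particular pairs of norms may allow a
faster one.

The most natural extension is to the cone of positive semidefinite matrices.
The measurement map in phase retrieval, an early large-scale application of
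gauge duality~\cite{fm}, is nonnegative on that cone. Our proof does not
carry over, because \eqref{eq:slow} relies on the monotonicity of the
exponential function, which fails in the semidefinite order. We leave open
whether Theorem~\ref{thm:gauge} has a counterpart in that setting.

\appendix

\section{Proof of \eqref{eq:scalar}}\label{app:scalar}

\begin{enumerate}
\item Both bounds in \eqref{eq:s1} follow from $\log(s/t)\le\Lambda$ and
$s\ge\eta$.
\item The function $D(\cdot,t)$ and its derivative vanish at $t$, and its
second derivative at a point $s'$ is $1/s'$. Taylor's theorem gives
\eqref{eq:s2}.
\item Inequality \eqref{eq:s3} is trivial when $s\ge t/2$. When $s<t/2$,
\eqref{eq:s2} gives $D(s,t)\ge t/8$.
\item Put $c=d/v\in[-1,1]$. The maximum of $d(s-t)-vD(s,t)$ over $s>0$ is
attained at $s=te^c$. It equals $vt(e^c-1-c)$, which is at most $vtc^2$. This
is \eqref{eq:s4}.\qed
\end{enumerate}

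\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

By Auerbach's lemma, $\mathcal V$ has a basis $(\beta_i)$ with
$\|\beta_i\|_1=1$ in which every $x\in\mathcal V$ has coefficients of
absolute value at most $\|x\|_1$. The $B$ sets are disjoint and
$\sum_i\|\beta_i\|_1\le d$. Hence one of the sets, $J$, satisfies
$\sum_i\sum_{j\in J}|\beta_{i,j}|\le d/B$. If $u$ is supported on $J$ and
$\|u\|_\infty\le1$, then
\[
 |\ip ux|\le(d/B)\|x\|_1\qquad\text{for all }x\in\mathcal V.
\]
By the Hahn--Banach theorem, the restriction of $\ip u\cdot$ to $\mathcal V$
extends to a functional $\ip{u'}\cdot$ on $\R^N$ with $\|u'\|_\infty\le d/B$.
Then $u-u'\perp\mathcal V$.\qed

\end{document}
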